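# The Trade-off Between Bits and Arm Pulls in Federated Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits $M$ heterogeneous clients must send to a server in order to identify, with confidence $1-\delta$, their local best arms and the global best arm among $K$ Gaussian arms. Suppose that all gaps are at least $2^{-L}$ and that the expected number of pulls may be $S$ times the hardness of the instance. For $L\gtrsim\log(KM)$ and $\log(KML/\delta)\lesssim S\le 2^{L/2}$, we show that the optimal number of uplink bits is
$$M\cdot\min\Big\{KL,\ \frac{KL}{S}+K\log L+L+\log\frac1\delta\Big\}$$
up to a factor $O(\log M)$. Thus bits and pulls are inversely proportional until the bits reach a floor that no budget in this range removes. The upper bound comes from a new algorithm, SketchElim, which monitors the surviving arms through random sketches. The lower bound holds for fully interactive algorithms with private adaptive sampling and a free downlink. This settles, up to the factor $\log M$, a question of Reddy, Karthik and Tan.

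## 1 Introduction

We study the bit complexity of the federated best arm identification problem of Reddy, Karthik and Tan (2023). There are $M$ clients with a common set of $K$ arms, and the mean of an arm varies from client to client. Each client must find its own best arm. A server must find the arm whose mean, averaged over the clients, is largest. Only the uplinks are charged.

In the FedElim algorithm of Reddy et al., every client reports a real number for every surviving arm whenever the time doubles. If the gaps are of order $2^{-L}$, each client sends about $KL$ numbers. Their paper ends by asking how the number of bits trades off against the number of pulls.

Quantising each report leaves the order $KL$ unchanged. We show that this order is not the answer. The optimal algorithm can send far less than one bit per arm per doubling, and the saving grows linearly with its budget of pulls.

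### 1.1 Motivation

Consider a retailer who tests $K$ designs in $M$ regions. Regional tastes may differ widely and still cancel on average, so that no region can tell whether the designs are globally tied. During a long near-tie, nearly all reports serve only to confirm that the tie persists. The checks cannot be skipped, because one design might be ahead, and continuing the trial would then waste samples. The main task is therefore to price the confirmation of a tie among $K$ arms at $L$ successive scales.

### 1.2 Related Works

The averaged-reward model is due to Shi and Shen (2021). Réda, Vakili and Kaufmann (2022) obtain near-optimal sample complexity with logarithmically many rounds. Chen et al. (2022) show that, for schedules fixed in advance, almost-optimal algorithms cannot communicate more sparsely than at exponential times. These results count rounds. Karpov and Zhang (2023) use $O(MK\log K)$ words in the fixed-budget setting. They also prove a lower bound of $\Omega(MK)$ bits when both directions are charged, which depends neither on the gaps nor on the pulls.

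Quantised feedback is studied by Hanna, Yang and Fragouli (2022), by Faizal et al. (2023), who send a constant number of bits per arm per doubling when each agent holds one arm, and by Luong et al. (2026), who allow one bit per pull. To our knowledge, no earlier lower bound in the averaged-reward model relates bits to pulls.

The closest lower bounds outside bandits concern a single scale with data given in advance. They are the gap-$\ell_\infty$ bound of Bar-Yossef et al. (2004), whose cut-and-paste idea we use, and the sparse Gaussian mean bound of Braverman et al. (2016). Bounding the score of a transcript by its length is in the spirit of Barnes, Han and Özgür (2020). Our argument must also add up over all scales, allow private adaptive sampling, and cope with unknown local means.

Our algorithm builds on successive elimination (Even-Dar, Mannor and Mansour 2006), modular hashing of sums (Körner and Marton 1979; Viola 2015), and adaptive sparse recovery (Haupt, Castro and Nowak 2011; Indyk, Price and Woodruff 2011). Other borrowed tools are credited where they are used.

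### 1.3 Contributions

- We determine the bit complexity up to a factor $O(\log M)$ (Theorem 4). For a bounded number of clients, the result is tight up to constants in $K$, $L$, $S$ and $\delta$ simultaneously.
- We prove the inverse-linear lower bound $\Omega(MKL/S)$ against all interactive algorithms (Theorems 2 and 3). This is the main technical result.
- We give the algorithm SketchElim (Theorem 1). With a pull budget of the same order as the guarantee for FedElim, each client sends $O((K\log L+L)\log M+\log(1/\delta))$ bits on average, in place of about $KL$ real numbers.

## 2 Notations and Problem Setup

We write $[K]=\{1,\dots,K\}$ and $\log=\log_2$. All implied constants are universal.

### 2.1 Local and Global Best Arms

Let $K,M\ge2$. Arm $k$ of client $m$ yields independent $\mathcal N(\mu_{k,m},1)$ rewards, where $\mu_{k,m}\in[0,1]$. Put $\mu_k=\frac1M\sum_m\mu_{k,m}$. The local best arm $k_m^*$ maximises $\mu_{k,m}$, and the global best arm $k^*$ maximises $\mu_k$. The gaps are $\Delta_k=\mu_{k^*}-\mu_k$ for $k\ne k^*$, and $\Delta_{k^*}=\min_{k\neq k^*}\Delta_k$. The local gaps $\Delta_{k,m}$ are defined likewise.

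### 2.2 Communication Model

The downlink is free, so all parties know a public random seed and all bits sent so far. From this information, the server either stops and declares a global best arm, or polls a client. The polled client makes any number of pulls, adaptively and privately, and then sends one bit. After the server stops, the clients may pull further before declaring their local best arms.

Parallel schedules are included, since a pull can be postponed until its client is next polled. Timing carries no information in this model. Otherwise, idling being free, a single bit could encode any message.

### 2.3 Problem Instance and Algorithm

For an integer $L$, let $\mathcal I_L$ be the set of instances $\boldsymbol\mu$ whose local and global gaps are all at least $2^{-L}$. The *hardness* of an instance is
$$H(\boldsymbol\mu)=\sum_{k=1}^K\sum_{m=1}^M\max\Big\{\frac1{\Delta_{k,m}^2},\ \frac1{M\Delta_k^2}\Big\}.$$
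Let $N$ and $B$ be the total numbers of pulls and uplink bits. An algorithm, which may know $L$, is *$(\delta,S)$-admissible* if on every $\boldsymbol\mu\in\mathcal I_L$ it terminates almost surely, declares all $M+1$ best arms correctly with probability at least $1-\delta$, and satisfies $\mathbb E_{\boldsymbol\mu}N\le S\,H(\boldsymbol\mu)$.

For orientation, the high-probability guarantee for FedElim corresponds to $S=O(L+\log(KM/\delta))$, and the usual change-of-measure bound for unrestricted means corresponds to $S\asymp\log(1/\delta)$.

### 2.4 Objective

We wish to determine
$$B^*=\inf_{(\delta,S)\text{-admissible}}\ \sup_{\boldsymbol\mu\in\mathcal I_L}\mathbb E_{\boldsymbol\mu}B .$$
Throughout, for a sufficiently large universal constant $c_0$, we assume that
$$\delta\le\tfrac1{10},\qquad L\ge c_0\log(KM),\qquad c_0\log(KML/\delta)\le S\le2^{L/2}.\tag{1}$$
In particular, $L$ is large and $KM\le2^{L/8}$.

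## 3 The Sketched Successive Elimination Algorithm (SketchElim)

### 3.1 Algorithm-Specific Notations

The algorithm has an integer parameter $s$. Put $J=L+4$, $\tau=10^{-3}$, $\delta'=\delta/(12M)$ and $\varepsilon_j=2^{-j}/\sqrt M$.

For a *scale* $j\in\{0,\dots,J\}$, let $\hat\mu_{k,m}(j)$ be the mean of $s4^j$ fresh pulls, clipped to $[-1,2]$. It is computed when first needed and then stored. Define
$$\hat\mu_k(j)=\frac1M\sum_m\hat\mu_{k,m}(j),\qquad Z_k(j)=\sum_m\big\lfloor\hat\mu_{k,m}(j)/\varepsilon_j\big\rfloor .$$
A vector is *shared* if it is a sum of $M$ vectors, one known to each client. For real $x$, $\|x\|$ is the distance to the nearest integer. The server can learn any public linear form of a shared vector modulo 1, to accuracy $\epsilon$, from $\lceil\log(M/\epsilon)\rceil$ binary digits per client. All random choices below are public and fresh.

### 3.2 Algorithm Description

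We use three subroutines.

**Screen** looks for the large entries of a shared real vector $(y_k)_{k\in\mathcal A}$. To *probe* a set $\mathcal V$, the server draws independent $g_k$ uniformly from $[-1,1]$ and obtains a *reading* within $\tau$ of $\|\sum_{k\in\mathcal V}g_ky_k\|$. This costs $O(M\log M)$ bits.

Each arm starts with one point and is dropped when it has none. While the set $\mathcal U$ of remaining arms is nonempty, and for at most $\lceil4\log L\rceil$ rounds, the server does the following.

- *Calibration.* For $q=1,2,4,\dots$, probe $1000q$ independent random subsets of $\mathcal U$, each containing every arm independently with probability $1/q$. Stop at the first $q$ for which at most $1/20$ of the readings exceed $2\tau$.
- *Voting.* Throw the arms of $\mathcal U$ independently and uniformly into $q$ cells, and probe each cell. A cell raises an *alarm* if its reading exceeds $5\tau$. Arms in such cells gain a point, and the others lose one.

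The output is the final set $\mathcal U$.

**Recover** learns a shared integer vector $D$. Put $\eta_0=1/(2L(J+1))$ and $w(D')=\prod_i\frac13(1+|D_i'|)^{-2}$. Draw a vector $U$ with independent uniform entries in $[0,1]$. The server examines the integer vectors $D'$ in order of decreasing weight $w$. For each, it requests enough further digits to estimate $\langle U,D\rangle$ modulo 1 within $\eta_0w(D')/4$. It outputs the first $D'$ for which $\langle U,D'\rangle$ lies within that distance of the estimate, modulo 1. The call is skipped if $D$ has no entries.

**Audit$(\eta)$** checks a claim $D=D'$ by the same test, with a fresh $U$ and tolerance $\eta/4$.

> **Algorithm 1: one pass of SketchElim$(s)$.** Start with $\mathcal A=[K]$. For $j=0,\dots,J$:
>
> 1. *Selection.* Each client obtains $\hat\mu_{k,m}(j)$ for all $k\in\mathcal A$. The server draws a reference arm $r$ uniformly from $\mathcal A$.
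> 2. *Screening.* Let $\mathcal F$ be the output of Screen on $y_k=\tau(\hat\mu_k(j)-\hat\mu_r(j))/(4\varepsilon_j)$. If $j=J$, take $\mathcal F=\mathcal A$ instead.
> 3. *Reading.* Recover $(Z_k(j)-Z_r(j))_{k\in\mathcal F\setminus\{r\}}$. If an entry exceeds $5M$, set $\mathcal F=\mathcal A$ and Recover once more.
> 4. *Elimination.* Give $r$ the value $0$. Remove from $\mathcal A$ every arm of $\mathcal F\cup\{r\}$ whose recovered value is more than $5M$ below the largest value.
> 5. *Declaration.* Audit jointly all values recovered in this pass. If $|\mathcal A|=1$ or $j=J$, use $\eta=\delta'$ and, on acceptance, stop and declare an arm of $\mathcal A$. Otherwise use $\eta=1/100$. After any rejection, start a new pass with the stored samples.

The full algorithm *races* independent copies of SketchElim$(s)$ and SketchElim$(sL)$. It always advances the copy that will have made fewer pulls after its next scale, and returns the first answer. Interleaving of this kind is used by Chen and Li (2015).

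Each client finds its local best arm by running the same race alone, with $M=1$ and the same $s$ and $\delta'$. This needs no communication.

## 4 Performance Analysis and Lower Bounds

We state the results here and prove them in the supplementary material. Define
$$\Phi=\min\Big\{KL,\ \frac{KL}S+K\log L+L+\log\frac1\delta\Big\}.$$

### 4.1 Performance of SketchElim

**Theorem 1.** *Under (1), $B^*=O(M\Phi\log M)$.*

The cost of Screen is governed by the squared norm of its input. Sampling noise contributes $O(K/s)$ to this norm at each scale. A true gap contributes significantly at only $O(1)$ scales on average, because its arm is then eliminated.

### 4.2 Lower Bounds

**Theorem 2.** *Under (1), $B^*+L=\Omega(MKL/S)$.*

The proof follows the algorithm on a random instance in which all global means are tied. At every scale and for every arm, the algorithm must behave differently than it would if that arm were slightly ahead. This forces the transcript to be sensitive to the local means of a typical client. One martingale inequality then bounds the total sensitivity, over all arms, clients and scales, by the number of bits.

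**Theorem 3.** *Under (1), $B^*=\Omega\big(M(L+K\log L+\min\{KL,\log(1/\delta)\})\big)$.*

Theorem 3 absorbs the additive $L$ in Theorem 2. Combining the three theorems gives the main result.

**Theorem 4.** *There are universal constants $c,C>0$ such that, under (1),*
$$c\,M\Phi\ \le\ B^*\ \le\ C\,M\Phi\log M .$$

**Remark 1.** If $S\le\min\{K,L/\log L\}$, then $\Phi\asymp KL/S$. In this range, the product $S\cdot B^*$ equals $MKL$ up to the factor $O(\log M)$.

**Remark 2.** Let $\delta\le1/(KML)$ and $S=2c_0\log(1/\delta)$. Then $\Phi$ contains both $KL/\log(1/\delta)$ and $\log(1/\delta)$. Demanding higher confidence can therefore *reduce* the communication of an algorithm with $O(H\log(1/\delta))$ pulls, because its additional samples make ties cheaper to confirm.

## 5 Summary and Future Work

We have determined the trade-off between uplink bits and arm pulls in the range (1), up to a factor $O(\log M)$. The exact dependence on $M$ remains open, as does the regime $L\ll\log(KM)$. Our algorithm uses $L$, and Recover performs an exhaustive search. It would be useful to attain the same bound with an efficient algorithm that needs no bound on the gaps.

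# Supplementary Material

## A Proof of Theorem 1

We first analyse the subroutines. Call an arm *light* if $|y_k|\le\tau$, and let $n_+$ be the number of arms of $\mathcal A$ that are not light.

**Lemma 1.** *Let $\mathcal F$ be the output of Screen.*

*(a) If $|y_k|\ge1$, then $\mathbb P(k\notin\mathcal F)\le1/50$.*

*(b) $\mathbb E|\mathcal F|\le n_++|\mathcal A|/L$.*

*(c) The expected number of probes is $O\big(1+\sum_{k\text{ light}}y_k^2+n_+\log L\big)$.*

*Proof.* Write $Y_{\mathcal V}=\sum_{k\in\mathcal V}g_ky_k$ and $e(\mathcal V)=\sum_{k\in\mathcal V}\min\{1,y_k^2\}$. Then
$$\mathbb P(\|Y_{\mathcal V}\|>\tau)\le e(\mathcal V)/\tau^2.\tag{2}$$
This is trivial if some $|y_k|\ge1$, and follows from Chebyshev's inequality otherwise.

(a) The variable $g_ky_k$ is uniform on an interval of length at least 2. The cell of $k$ raises an alarm unless its sum is within $6\tau$ of an integer, which has conditional probability at most $18\tau=0.018$. Since $0.018\cdot50+0.982/50<1$, the process $50^{-\text{points}}$ is a supermartingale. It starts at $1/50$, so it reaches 1 with probability at most $1/50$.

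(b) Condition on the history before a round. Let $p(q)$ be the probability that a calibration reading exceeds $2\tau$. For the random subset $\mathcal V$ used in that reading, (2) gives
$$\mathbb P(\|Y_{\mathcal V}\|>3\tau)\le p(q)\le e(\mathcal U)/(\tau^2q).$$
By Hoeffding's inequality, calibration stops at some $q$ with $p(q)>1/10$ with probability at most $\sum_qe^{-5q}<0.01$.

Given $q$, the cell of an arm $k$ is distributed as $\mathcal V\cup\{k\}$. If $k$ is light, an alarm there forces $\|Y_{\mathcal V}\|>3\tau$. So a light arm gains a point with probability at most $1/5$, and each round multiplies $2^{\text{points}}$ by at most $0.8$ in expectation. A light arm therefore survives $t$ rounds with probability at most $0.8^t$. Finally, $0.8^{4\log L}\le1/L$.

(c) Once $q\ge80e(\mathcal U)/\tau^2$, Markov's inequality shows that calibration continues with probability at most $1/4$, while its cost doubles. A round thus costs $O(1+e(\mathcal U))$ probes in expectation.

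An arm that survives $t$ rounds has seen at least $t/2$ alarms. Hence the number of rounds is at most one plus twice the number of rounds with an alarm. By (2), a round has an alarm with conditional probability at most $e(\mathcal U)/\tau^2$. Writing $\mathcal U_t$ for the set in round $t$, the total expected cost is therefore $O(1+\sum_t\mathbb E\,e(\mathcal U_t))$. A light arm contributes $O(y_k^2)$ to this sum, and any other arm contributes $O(\log L)$. ∎

**Lemma 2.** *Recover errs with probability at most $\eta_0$, and always uses $O\big(\log(ML)+\sum_i\log(2+|D_i|)\big)$ bits per client. Audit$(\eta)$ uses $O(\log(M/\eta))$ bits per client, accepts every true claim, and accepts a false claim with probability at most $\eta$.*

*Proof.* The true vector passes its test, so Recover stops no later than at $D$. This gives the cost. A vector $D'\ne D$ passes only if $\|\langle U,D'-D\rangle\|\le\eta_0w(D')/2$. The inner product is uniform modulo 1, so this event has probability $\eta_0w(D')$. The weights sum to at most 1, because $\sum_{d\in\mathbb Z}(1+|d|)^{-2}<3$. The same argument applies to Audit. ∎

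Now take
$$s\ge s_0:=\big\lceil4\ln\big(4KM(J+1)L^2/\delta'\big)\big\rceil,$$
and imagine that all samples are drawn in advance. Let $\xi_{k,j}$ be the error of $\hat\mu_k(j)$ computed without clipping, divided by $\varepsilon_j$. Thus $\xi_{k,j}\sim\mathcal N(0,1/s)$. Let $\mathcal E$ be the event that all $|\xi_{k,j}|\le1$ and no clipping occurs. Gaussian tail bounds give
$$\mathbb P(\mathcal E^c)\le4KM(J+1)e^{-s/2}\le\delta'L^{-2}e^{-s/4}.\tag{3}$$
On $\mathcal E$, for all $k,k',j$,
$$\Big|\frac{\varepsilon_j}M\big(Z_k(j)-Z_{k'}(j)\big)-(\mu_k-\mu_{k'})\Big|\le3\varepsilon_j.\tag{4}$$

**Lemma 3.** *Let $H_{\rm g}=KM+\sum_k\Delta_k^{-2}$. SketchElim$(s)$ terminates almost surely, errs with probability at most $3\delta'$, and satisfies*
$$\mathbb E[N\mathbf 1_{\mathcal E}]=O(sH_{\rm g}),\qquad \mathbb EB=O\Big(M\log M\Big(\frac{KL}s+K\log L+L\Big)+M\log\frac1\delta\Big).$$
*The claims other than the bit bound also hold for $M=1$.*

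*Proof.* An *ideal pass* is a pass in which Recover is replaced by an error-free subroutine that is charged the cost in Lemma 2. In Steps 1 and 2, fix samples in $\mathcal E$ and consider an ideal pass. Let $\mathcal A_j$ be the active set at the start of scale $j$, taken to be empty after termination. Put $\gamma_k=\mu_{k^*}-\mu_k$ and $\Gamma=10^4$.

*Step 1: progress and pulls.* By (4), $k^*$ is never removed. Since $\varepsilon_J\le2^{-L}/16$, all other arms are removed by scale $J$.

Suppose that $k\in\mathcal A_j$ and $\gamma_k\ge\Gamma\varepsilon_j$. There are two cases.

- If $\gamma_r\ge\gamma_k/2$, then $y_{k^*}\ge1$. Whenever Screen returns $k^*$, all arms are read and $k$ is removed.
- Otherwise $y_k\le-1$, and $k$ is removed whenever Screen returns it.

For $k\ne k^*$, let $j_k$ be the least $j\ge0$ with $\Gamma\varepsilon_j\le\gamma_k$. Lemma 1(a) yields
$$\mathbb P(k\in\mathcal A_{j_k+i})\le50^{-i}\qquad(i\ge0).\tag{5}$$
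Arm $k$ therefore requires $O(Ms4^{j_k})=O(s(M+\Delta_k^{-2}))$ samples in expectation. The best arm is sampled only together with another arm. So the pass requires $O(sH_{\rm g})$ samples in expectation.

*Step 2: bits.* Put $u_{k,j}=\min\{1,\gamma_k/\varepsilon_j\}$ and $v_{k,j}=\log(1+\gamma_k/\varepsilon_j)$, and let $U_j,V_j$ be their sums over $\mathcal A_j$. The ratio $\gamma_k/\varepsilon_j$ doubles at each scale. It is below $\Gamma$ before scale $j_k$, and at most $\max\{2\Gamma,\sqrt M\}$ at scale $j_k$. By (5),
$$\mathbb E\sum_jU_j=O(K),\qquad\mathbb E\sum_jV_j=O(K\log M).\tag{6}$$

If $\gamma_k,\gamma_r<\varepsilon_j$, then $k$ is light. In all cases,
$$\min\{1,y_k^2\}\le u_{k,j}+u_{r,j}+\xi_{k,j}^2+\xi_{r,j}^2.$$
Averaging over the uniform choice of $r$ gives $\mathbb E[n_+\mid\mathcal A_j]\le2U_j$. By Lemma 1(c), the conditional expected number of probes at scale $j$ is
$$O\Big(1+U_j\log L+\sum_{k=1}^K\xi_{k,j}^2\Big).$$

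By (4), the second call to Recover occurs only if $\gamma_r>2\varepsilon_j$. This has probability at most $U_j/|\mathcal A_j|$. Also $|\mathcal A_J|\le2U_J$. With Lemma 1(b), the expected number of entries recovered at scale $j$ is thus $O(U_j+K/L)$. By (4) and Lemma 2, the entry for arm $k$ costs $O(\log(ML)+v_{k,j}+v_{r,j})$ bits per client. The last two terms add up to $O(V_j)$ in expectation.

Sum over $j$, use (6) and $\mathbb E\xi_{k,j}^2=1/s$, and add the audits. This gives the stated bit bound for an ideal pass on $\mathcal E$.

*Step 3: recovery errors.* Given the samples, the passes are independent and identically distributed. A pass contains a recovery error with probability at most $1/L$, and only such a pass can be rejected. The expected number of passes is therefore at most 2. By Wald's identity, it suffices to bound the cost of one pass.

On $\mathcal E$, a wrong declaration requires a final audit to accept a false claim. With (3), the error probability is at most $3\delta'$.

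Couple a pass with an ideal pass until its first recovery error, say at scale $j$. All later audits examine a false claim, so scale $j+i$ is begun with conditional probability at most $100^{-i}$. That scale requires at most $4^i$ times as many samples as scale $j$. The bound of Step 1 therefore changes only by a constant factor.

Whatever the samples and the history, $\log(2+|Z_k(j)-Z_r(j)|)=O(L)$ because of clipping. So a scale costs $O(MKL\log M)$ bits in conditional expectation, apart from the final audit. The scales following an error thus contribute $O(MK\log M)$ expected bits. By (3), the scales on $\mathcal E^c$ contribute the same order. ∎

*Proof of Theorem 1.* Let $N_1,N_2$ be the numbers of pulls that the two copies would make if run to completion, and let $\mathcal E_1$ be the good event of the first copy. Because samples are stored, $N_2\le2KMsL\,4^J$ always. By (3), the good event of the second copy fails with probability at most $4^{-J}$. Hence $\mathbb EN_2=O(sLH_{\rm g})$.

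In the race, neither copy makes more than $\min\{N_1,N_2\}$ pulls. By independence and (3),
$$\mathbb E\min\{N_1,N_2\}\le\mathbb E[N_1\mathbf 1_{\mathcal E_1}]+L^{-2}\,\mathbb EN_2=O(sH_{\rm g}).$$
Adding the $M$ local races gives at most $C_1sH(\boldsymbol\mu)$ expected pulls, for a universal $C_1$. The total error probability is at most $6(M+1)\delta'\le\delta$. Take $s=\lfloor S/C_1\rfloor$, which is at least $s_0$ by (1). The race sends no more bits than the two completed copies. Lemma 3 now gives the second term of the minimum defining $\Phi$.

For the first term, read every active arm at every scale, and omit the three subroutines. Each client sends its rounded means in full at scale 0, and modulo $13M$ afterwards. On $\mathcal E$ we have $|Z_k(j)-2Z_k(j-1)|\le6M$, so the server decodes every $Z_k(j)$. This always costs $O(MKL\log M)$ bits. On $\mathcal E$, the best arm survives and each other arm $k$ is removed by scale $\min\{j_k,J\}$. The racing argument then applies unchanged. ∎

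## B Proof of Theorem 2

Fix an admissible algorithm with $\sup_{\mathcal I_L}\mathbb EB\le\bar B<\infty$. *Truncate* it: it halts without an answer if it would request more than $B'=\lfloor100\bar B\rfloor$ bits. On $\mathcal I_L$ this happens with probability at most $0.01$. In Sections B and C, a run is followed only until the server stops.

### B.1 A family of tied instances

Choose $\beta_1,\dots,\beta_M\in\{-\frac18,\frac18,\frac14\}$ with sum zero, which is possible for every $M\ge2$. Put $\bar\mu_{1,m}=\frac12+\beta_m$, $\bar\mu_{2,m}=\frac12-\beta_m$, and $\bar\mu_{k,m}=\frac12$ for $k>2$. We consider the instances
$$\mu_{k,m}=\bar\mu_{k,m}+\theta_{k,m},\qquad|\theta_{k,m}|\le a:=1/32.$$
Even if each mean is changed by a further $1/128$, the means lie in $[0,1]$ and all local gaps are at least $1/32$.

Let $\nu_t$ be the uniform law on the slice $\{x\in[-a,a]^M:\sum_mx_m=t\}$. Let $V(t)$ be the volume of this slice in its first $M-1$ coordinates. As a convolution of even log-concave functions, $V$ is maximal at 0.

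Under $\mathbb P_0$, the $K$ rows of $\theta$ are independent with law $\nu_0$. All global means then equal $1/2$.

**Lemma 4.** *Suppose that all rows of $\theta$ sum to zero. Let $T$ be a random integer, independent of the run, with $\mathbb ET\le10^{-4}4^L$. Then the run makes at least $T$ pulls with probability at least $3/4$.*

*Proof.* For $k=1,2$, raising arm $k$ by $2^{-L}$ at every client gives an instance in $\mathcal I_L$ with best arm $k$. Over the first $T$ pulls, its Kullback–Leibler divergence from the tied instance is at most $4^{-L}\mathbb ET/2$. By Pinsker's inequality, the total variation distance is at most $0.005$.

By the case $k=1$, the probability that the tied run is truncated or declares an arm other than 1, before pull $T$, is at most $0.01+\delta+0.005$. By the case $k=2$, it declares arm 1 before then with probability at most $\delta+0.005$. The sum is less than $1/4$. ∎

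Let $n=\lfloor M/2\rfloor\ge M/3$. For $x\sim\nu_0$, define the *pair sums* $c_i=x_{2i-1}+x_{2i}$, $i\in[n]$. Given all pair sums, the variables $x_{2i-1}$ are independent and uniform on intervals of lengths $\ell_i=2a-|c_i|$. We claim that
$$\mathbb E[1/\ell_i]\le2/a=64.\tag{7}$$
This is clear for $M=2$. For $M>2$, the density of $c_i$ is proportional to $(2a-|c|)_+\phi(c)$, where $\phi$ is the even unimodal density of a sum of $M-2$ uniform variables. Therefore
$$\mathbb E[1/\ell_i]\le\frac{\int_{-2a}^{2a}\phi}{a\int_{-a}^a\phi}\le\frac2a.$$

### B.2 Phases and scores

The number of pulls is private, so we introduce a clock that respects the division into clients. Let
$$\mathcal J=\{11,\dots,\lfloor L/2\rfloor\},\qquad T_j=16\,SKM4^j.$$
The run passes through *phases* $j\in\mathcal J$ in order. After each pull in phase $j$, the pulling client tosses a private coin. With probability $1/T_j$ it writes the symbol $\#$ into the transcript, and the phase ends. The algorithm ignores these symbols, and we stop watching after the last phase.

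Let $R_j$ be the event that phase $j$ is completed. On $R_j$, let $\Pi_j$ be the transcript up to that moment. The nominal phase lengths are geometric variables independent of the run, and $\sum_jT_j\le10^{-4}4^L$ by (1). Lemma 4 gives
$$\mathbb P_0(R_j)\ge3/4.\tag{8}$$

Fix the seed, which we may take to contain all randomness of the algorithm. For a string $\pi$ that ends phase $j$, the event $\{\Pi_j=\pi\}$ is an intersection of $M$ events, each determined by the rewards and coins of one client. Its probability $P_\theta(\pi)$ is therefore a product of $M$ factors, the $m$th depending only on column $m$ of $\theta$.

Let $W_{k,m,j}$ be the sum of the centred rewards of arm $k$ at client $m$ in phases up to $j$. Each factor of $P_\theta(\pi)$ is continuously differentiable, and
$$\frac{\partial P_\theta(\pi)}{\partial\theta_{k,m}}=\mathbb E_\theta\big[W_{k,m,j}\mathbf 1\{\Pi_j=\pi\}\big].$$
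To see this, condition on the clock coins, differentiate the resulting finite-dimensional Gaussian integral, and use dominated convergence. Define the *score*
$$\sigma_{k,m,j}=\frac{\partial\ln P_\theta}{\partial\theta_{k,m}}(\Pi_j)=\mathbb E_\theta[W_{k,m,j}\mid\Pi_j]\quad\text{on }R_j,\tag{9}$$
and $\sigma_{k,m,j}=0$ off $R_j$.

### B.3 The scores are large

For a density $g$ on $\mathbb R$, let $\|g\|_{\rm BV}$ be its total variation as a function.

**Lemma 5.** *Let $X$ be a sum of $n$ independent variables with densities $g_1,\dots,g_n$ of bounded variation. For $t>0$,*
$$d_{\rm TV}(X,X+t)\le\frac{t}{\sqrt2\,n^{3/2}}\sum_i\|g_i\|_{\rm BV}.$$

*Proof.* By Lemma 4.3 of Bobkov, Chistyakov and Götze (2014), $g_i$ is a mixture of uniform densities on intervals whose random length $l_i$ satisfies $\mathbb E[2/l_i]=\|g_i\|_{\rm BV}$.

Condition on these intervals. By the cube slicing theorem of Ball (1986), a sum of independent uniform variables on intervals of lengths $l_i$ has density at most $\sqrt2(\sum_il_i^2)^{-1/2}$. By the inequality between quadratic and harmonic means, this is at most $\sqrt2n^{-3/2}\sum_i1/l_i$. The density is unimodal, so its total variation distance from its shift by $t$ is at most $t$ times its maximum. Averaging over the intervals completes the proof. ∎

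**Lemma 6.** *For every $k\in[K]$ and $j\in\mathcal J$, we have $\sum_m\mathbb E_0|\sigma_{k,m,j}|\ge M2^j/32$.*

*Proof.* Put $t=\sqrt M\,2^{-j}$.

*Step 1: a leading arm stops the run.* Let $\mathbb P_+$ be obtained from $\mathbb P_0$ by drawing row $k$ from $\nu_t$. All global gaps then equal $t/M\ge2^{-L}$, so the instance lies in $\mathcal I_L$ and has $H=KM4^j$. Each pull in phase $j$ ends the phase with probability $1/T_j$. Hence
$$\mathbb P_+(R_j)\le\mathbb E_+N/T_j\le1/16.\tag{10}$$

*Step 2: cut and paste.* Let $\omega$ consist of the seed and all rows other than row $k$. Fix $\omega$ and $\pi$. As a function of row $k$, the likelihood is $\prod_mf_m(\theta_{k,m})$, where we set $f_m=0$ outside $[-a,a]$.

Let $G_1$ be the convolution of $f_1,f_3,\dots,f_{2n-1}$, let $G_2$ be the convolution of the remaining factors, and put $F=G_1*G_2$. When row $k$ has law $\nu_z$, the probability of $\pi$ given $\omega$ is $F(z)/V(z)$.

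Suppose that $F(0)>0$. Under $\mathbb P_0$ and given $(\omega,\pi)$, the variable $X=\sum_{i\le n}\theta_{k,2i-1}$ has density $h(u)=G_1(u)G_2(-u)/F(0)$. Let $\zeta$ be the total variation distance between $h$ and its shift by $t$. Since $1-\zeta\le\int\sqrt{h(u)h(u+t)}\,du$, the Cauchy–Schwarz inequality gives
$$F(0)(1-\zeta)\le\int\sqrt{G_1(u+t)G_2(-u)}\,\sqrt{G_1(u)G_2(-u-t)}\,du\le\sqrt{F(t)F(-t)}.$$
Sum over $\pi$, average over $\omega$, and apply Cauchy–Schwarz again. Because $V(\pm t)\le V(0)$,
$$\mathbb E_0[(1-\zeta)\mathbf 1_{R_j}]\le\sqrt{\mathbb P_+(R_j)}.$$
By (8) and (10),
$$\mathbb E_0[\zeta\mathbf 1_{R_j}]\ge1/2.\tag{11}$$

*Step 3: smoothing.* Condition also on the pair sums $c$ of row $k$. The variables $\theta_{k,2i-1}$ become independent, with densities $g_i(u)\propto f_{2i-1}(u)f_{2i}(c_i-u)$ on intervals of lengths $\ell_i$.

The norm $\|g_i\|_{\rm BV}$ is the sum of the two endpoint values and $\int|g_i'|$. By Bayes' formula, $\sum_\pi\mathbb P_0(\pi\mid\omega,c)\,g_i(u)\le1/\ell_i$ for each fixed $u$, in particular at the endpoints. Since $g_i'$ vanishes at interior zeros of $g_i$, the integral $\int|g_i'|$ equals the conditional mean of $|\sigma_{k,2i-1,j}-\sigma_{k,2i,j}|$.

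Convexity of total variation distance, Lemma 5, (7) and (11) now give
$$\frac12\le\frac t{\sqrt2\,n^{3/2}}\Big(128n+\sum_m\mathbb E_0|\sigma_{k,m,j}|\Big).$$
As $t\le\sqrt{3n}\,2^{-j}$, the bracket is at least $n2^j/\sqrt6$. For $j\ge11$ we have $128\le2^j/16$. Together with $n\ge M/3$, this proves the lemma. ∎

### B.4 Large scores require many bits

**Lemma 7.** *For every $\lambda>0$,*
$$\lambda\sum_{k,m}\sum_{j\in\mathcal J}2^{-j}\,\mathbb E_0|\sigma_{k,m,j}|\le(B'+L)\ln3+32\lambda^2SKM|\mathcal J|.$$

*Proof.* Fix $\theta$ and the seed. Let $N^{(i)}$ be the number of pulls in phase $i$. For a deterministic array $\chi$ with entries in $\{-1,0,1\}$, put
$$X_\chi=\lambda\sum_{k,m,j}2^{-j}\chi_{k,m,j}W_{k,m,j},\qquad\Xi=2\lambda^2\sum_{i\in\mathcal J}4^{-i}N^{(i)}.$$
The noise of a pull in phase $i$ enters $X_\chi$ with a coefficient that is known before the pull and has absolute value at most $2\lambda2^{-i}$. The Gaussian exponential supermartingale therefore gives $\mathbb Ee^{X_\chi-\Xi}\le1$.

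The array $\chi^*$ of signs of the scores is a function of the transcript, which is a string over $\{0,1,\#\}$ of length at most $B'+|\mathcal J|$. So $\chi^*$ takes at most $3^{B'+L}$ values. Summing over these values and using Jensen's inequality,
$$\mathbb E[X_{\chi^*}-\Xi]\le\ln\sum_\chi\mathbb Ee^{X_\chi-\Xi}\le(B'+L)\ln3.$$
By (9), $\mathbb E[\chi^*_{k,m,j}W_{k,m,j}]=\mathbb E|\sigma_{k,m,j}|$. Also $\mathbb EN^{(i)}\le T_i$. Averaging over $\theta$ and the seed gives the claim. ∎

*Proof of Theorem 2.* By Lemma 6, the left side in Lemma 7 is at least $\lambda KM|\mathcal J|/32$. Taking $\lambda=1/(2048S)$ yields
$$(B'+L)\ln3\ge2^{-17}KM|\mathcal J|/S.$$
Since $|\mathcal J|\ge L/3$ and $B'\le100\bar B$, the theorem follows. ∎

## C Proof of Theorem 3

We keep the notation of Section B and reduce to two parties by symmetrisation (Phillips, Verbin and Zhang 2012). Put
$$\eta=2^{-L/4},\qquad Q=2^{\lfloor L/4\rfloor},\qquad w=\eta/Q\ge2^{-L/2},\qquad b=\lfloor100B'/n\rfloor=O(\bar B/M).$$

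Suppose that Alice and Bob hold shifts $u,v\in[0,\eta]^K$. They publicly draw $\theta$ under $\mathbb P_0$, a uniform $i\in[n]$, the seed, and all reward noises and coins. Alice plays client $2i-1$ with its means raised by $u$. Bob plays client $2i$ with its means lowered by $v$. Both simulate the server and the other clients without communicating. They *abort* if they would exchange more than $b$ bits.

**Lemma 8.** *The joint law of the shifted array $\theta$ and the index $i$ is within total variation distance $0.01$ of the law in which the rows are independent with laws $\nu_{u_k-v_k}$, and $i$ is independent and uniform. The probability of aborting is at most $0.02$.*

*Proof.* Fix $i$ and a row $k$. The shifted row has density $1/V(0)$ on a translate of the central slice. The law $\nu_{u_k-v_k}$ has density at least $1/V(0)$ on its slice, which lies in the same hyperplane. Their distance is therefore the probability that the shifted row leaves the cube.

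Given the pair sums, this requires $\theta_{k,2i-1}$ to lie within $\eta$ of the right endpoint of its interval. By (7), the probability is at most $64\eta$. Summing over rows gives $64K\eta\le0.01$.

When $i$ is independent of the instance, pair $i$ sends at most $B'/n$ bits on average. Markov's inequality gives the second claim. ∎

We also use the standard fooling-set argument.

**Lemma 9.** *Consider a public-coin protocol on $\mathcal X\times\mathcal X$ with at most $\Lambda$ leaves for each value of the coins. Suppose that it accepts each $(x,x)$ with probability at least $1/2$. Suppose also that, for $x\ne x'$, at least one of $(x,x')$ and $(x',x)$ has acceptance probability at most $\epsilon$. Then $1/(4\Lambda)\le1/|\mathcal X|+\epsilon$.*

*Proof.* Draw $x,x'$ independently and uniformly, and use the same coins on $(x,x)$ and $(x',x')$. By the Cauchy–Schwarz and Jensen inequalities, both reach the same accepting leaf with probability at least $1/(4\Lambda)$. Leaves are rectangles, so both crossed inputs are then accepted. The latter event has probability at most $1/|\mathcal X|+\epsilon$. ∎

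*Proof of Theorem 3.* It suffices to prove three lower bounds on $b$.

*Step 1: $b=\Omega(L)$.* For $x,y\in\{0,\dots,Q-1\}$, use the shifts $u_1=wx$ and $v_1=wy$, and no others. Run a single clock phase with mean $T=10^{-4}4^L$, and accept if $\#$ appears before the run stops or aborts. The protocol has at most $2^{b+2}$ leaves.

By Lemmas 4 and 8, it accepts $(x,x)$ with probability at least $1/2$. If $x>y$, all global gaps are at least $w/M\ge2^{-L}$, and $H\le KM^2/w^2$. The acceptance probability is then at most $SH/T\le10^42^{-L/4}$. Lemma 9 gives $b\ge L/4-18$.

*Step 2: $b=\Omega(\min\{KL,\log(1/\delta)\})$.* Let $x,y\in\{0,\dots,Q-1\}^{K-1}$ be indexed by $k=2,\dots,K$. Use $u_1=v_1=0$ and
$$u_k=wx_k,\qquad v_k=w\Big(y_k+\frac{k-1}K\Big).$$
Any two global means differ by at least $w/(KM)\ge2^{-L}$. Arm 1 is best exactly when $x\le y$ coordinatewise.

Accept if the server declares arm 1. This is a $b$-bit protocol. It accepts with probability at least $1-\delta-0.03\ge0.87$ if $x\le y$, and with probability at most $\delta$ otherwise. Lemma 9 gives $2^{-b-2}\le Q^{-(K-1)}+\delta$. Since $b$ is large by Step 1, the claim follows.

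*Step 3: $b=\Omega(K\log L)$.* We bound the cost of the protocol of Step 2. We do not claim this two-party bound as new. It rests on the direct-sum argument of Barak et al. (2010), the discrepancy bound for information of Braverman and Weinstein (2012), and one-sided information cost as in Göös et al. (2018). We give a direct proof for completeness.

Let $d_0=\lfloor2^{L/10}\rfloor$ and $h_0=\sum_{d\le d_0}1/d\ge L/20$. Let $\mathbb P(D=d)=1/(dh_0)$ for $d\in[d_0]$, and let $X$ be uniform on $\mathbb Z_Q$, independently of $D$. The classical bound $|\sum_{d\le d_0}\sin(dz)/d|\le1+\pi$ and Parseval's identity give, for all real functions $\varphi,\psi$ on $\mathbb Z_Q$,
$$\big|\mathbb E\varphi(X)\psi(X+D)-\mathbb E\varphi(X)\psi(X-D)\big|\le\frac{200}L\|\varphi\|_2\|\psi\|_2,\tag{12}$$
where the norms refer to the uniform law.

Let the input pairs $(X_k,Y_k)$ be independent copies of $(X,X+D)$. Wrap-around modulo $Q$ occurs with probability at most $Kd_0/Q\le0.01$, so the protocol accepts with probability at least $0.86$. If one pair is *flipped* to $(X,X-D)$, it accepts with probability at most $0.11$.

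Let $\Pi$ be the transcript, and let $\Omega_k$ consist of the coins, $X_{<k}$ and $Y_{>k}$. By independence of the pairs,
$$I(X_k;\Pi\mid Y_k,\Omega_k)\le I(X_k;\Pi\mid X_{<k},Y_2,\dots,Y_K,\text{coins}).$$
By the chain rule, the right sides sum to at most $b$. The symmetric statement holds for $Y_k$. Hence some $k$ satisfies
$$I:=I(X_k;\Pi\mid Y_k,\Omega_k)+I(Y_k;\Pi\mid X_k,\Omega_k)\le2b/(K-1).$$

Condition on $\Omega_k$, and fix a transcript. Since $X_{>k}$ and $Y_{<k}$ remain independent, its probability given $(X_k,Y_k)=(x,y)$ has the form $\varphi(x)\psi(y)$. Let $p$ be its probability averaged over $(X_k,Y_k)$, and let $p^-$ be the same average with pair $k$ flipped. Put
$$\bar\varphi(y)=\mathbb E\varphi(y-D),\qquad\bar\psi(x)=\mathbb E\psi(x+D),\qquad\alpha=\varphi/\bar\psi,\qquad\beta=\bar\varphi/\psi.$$
We consider only those $x$ and $y$ at which these ratios are positive and finite. The others have probability zero jointly with this transcript.

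The variable $\iota=\log(\alpha(X_k)/\beta(Y_k))$ is the sum of the two information densities, so its overall mean is $I$. The negative part of each density has mean at most 1. With $\Lambda=2^{4(I+2)}$, Markov's inequality therefore gives $\mathbb P(\iota>\log\Lambda)\le1/4$.

For $\rho\in2^{\mathbb Z}$, put $\varphi_\rho=\varphi\mathbf 1\{\rho\le\alpha<2\rho\}$ and $\psi_\rho=\psi\mathbf 1\{\rho\le\Lambda\beta\}$. Then
$$\varphi(x)\psi(y)\mathbf 1\{\alpha(x)\le\Lambda\beta(y)\}\le\sum_\rho\varphi_\rho(x)\psi_\rho(y)\le\varphi(x)\psi(y),$$
and
$$\sum_\rho\frac{\|\varphi_\rho\|_2^2}\rho\le2\,\mathbb E[\varphi\bar\psi]=2p,\qquad\sum_\rho\rho\|\psi_\rho\|_2^2\le2\Lambda\,\mathbb E[\bar\varphi\psi]=2\Lambda p.$$
Apply (12) to each pair $(\varphi_\rho,\psi_\rho)$ and use Cauchy–Schwarz. The probability that this transcript occurs and $\iota\le\log\Lambda$ is at most $p^-+400p\sqrt\Lambda/L$.

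Summing over accepting transcripts and averaging over $\Omega_k$ gives
$$0.86-0.25\le0.11+400\sqrt\Lambda/L.$$
Thus $2(I+2)\ge\log(L/800)$, and so $b\ge(K-1)I/2=\Omega(K\log L)$.

Since $b=O(\bar B/M)$, the three steps prove the theorem. ∎
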